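# Minimax rates of estimation for optimal transport maps between discretely observed random functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known minimax rates for optimal transport maps between function spaces assume that the unpaired curves are observed completely. We determine the minimax risk when $n$ source curves and $n$ target curves are each measured at only $m$ points, with noise. The curves lie in a Hilbert cube. The source has a density that is bounded above and below but need not be smooth. The map has a strongly convex potential with mixed or anisotropic $\gamma$-smoothness, whose indices satisfy growth conditions and have minimum $a$. For independent uniform measurement times and unknown, conditionally centered noise with bounded second moment, the risk is
$$\rho_n+\big(m\min\{m,\log n\}\big)^{-(a+1)}$$
up to constants, where $\rho_n$ is the polynomial rate for completely observed curves. There are thus two phase transitions, and the exponents do not depend on the smoothness of the curves. On a common regular grid, with the cosine basis, side lengths $j^{-b}$, known Gaussian noise and $m\ge\log n$, the rate has exactly one additional term, $m^{-2b}$.

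## 1. Introduction

### 1.1. Background

Let $P$ and $Q$ be probability measures on a Hilbert space. The optimal transport map (OT map) $T_0$ minimizes $\int\|T(x)-x\|^2dP(x)$ subject to $T_\#P=Q$. It can be learned from unpaired samples, which makes it a natural tool for comparing two populations of curves.

Ponnoprat and Imaizumi [PI25] studied this estimation problem in infinite dimensions. They showed that $C^1$ maps admit only logarithmic rates, whereas $\gamma$-smooth maps admit polynomial rates. Their main application is functional data analysis, and their theory takes the whole coefficient sequence of each curve as the observation.

In practice a curve is a list of $m$ noisy values. How large $m$ must be is a central question of functional data analysis. It is well understood for the mean and the covariance, where a bounded number of randomly placed measurements already gives polynomial rates [YMW05, CY11, ZW16].

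Those results do not extend to the OT map, which is a nonlinear function of two entire laws. Reconstructing the curves first leaves a squared error of order at least $1/m$ in each curve. Deconvolving the laws first is also problematic, because only the map is assumed smooth.

### 1.2. Our result

Let $\mathscr R_{n,m}$ be the minimax squared $L^2(P)$ risk when the measurement times are independent and uniform and the noise law is unknown.

**Theorem 1** (Informal version of Corollary 8). *Suppose that $P$ has a density bounded above and below on a Hilbert cube, and that $T_0$ has a strongly convex $\gamma$-smooth potential with lowest index $a$. Under Assumptions 1–3, for all $n\ge3$ and $m\ge1$,*
$$\mathscr R_{n,m}\asymp\rho_n+\big(m\min\{m,\log n\}\big)^{-(a+1)},$$
*where $\rho_n=n^{-r+o(1)}$ is the rate for completely observed curves and $r$ is given in (3.3).*

Table 1 lists the regimes, with $m_n^*=\rho_n^{-1/(a+1)}/\log n$.

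| Observation of a curve | Range of $m$ | Minimax risk |
|---|---|---|
| Complete [PI25] | $m=\infty$ | $n^{-r+o(1)}$ |
| Random times, unknown noise | $m\le\log n$ | $m^{-2(a+1)}$ |
| Random times, unknown noise | $\log n\le m\le m_n^*$ | $(m\log n)^{-(a+1)}$ |
| Random times, unknown noise | $m\ge m_n^*$ | $\rho_n$ |
| Common grid, Gaussian noise | $m\ge\log n$ | $\rho_n+(m\log n)^{-(a+1)}+m^{-2b}$ |

*Table 1. The last four rows hold up to constants. The last row is for the cosine basis and side lengths $j^{-b}$ (Theorem 9).*

The result has three consequences.

1. The map can be recovered far more accurately than any single curve, even though the densities are rough and the noise law is unknown.
2. The number of measurements needed to match complete observation is $n^{r/(a+1)+o(1)}$. The exponent is set by the smoothness of the map and tends to zero as $a$ grows.
3. On a common grid the roughness of the curves matters as well. If $2b<a+1$, the grid needs polynomially more measurements than random times.

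### 1.3. Related work

**OT map estimation.** Finite-dimensional rates are studied in [HR21, MBNW24, DNP22, BM25]. For function spaces, [ZGD+21] gives consistency without rates, and [JCG26] treats paired data in Gaussian spaces. The one-dimensional unpaired problem with noisy outputs appears in [RW19].

The closest work is [PI25]. An earlier version reports the exponent $2/(2+\alpha(\gamma))$ for a differently normalized class. The current version works on a Hilbert cube and obtains the exponent $r$, up to a factor $n^{o(1)}$. We take the cube, the cosine expansion and the index (3.3) from that version. Our class is narrower, since we bound the full source density rather than its finite-dimensional marginals and have no separate coordinatewise part of the map. Our norm also uses the Euclidean length of a frequency in place of its largest entry.

**Discrete observation and deconvolution.** The contrast between random and common designs was established for the mean function in [CY11]. Logarithmic resolution under Gaussian noise is classical [CH88, Fan91]. The resolution $\min\{m,\sqrt{m\log n}\}$ was found for one-dimensional binomial mixtures in [TKV17, VKVK19]. We are not aware of earlier minimax rates for OT maps between discretely observed curves.

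**Techniques.** We use the Poisson product estimator of an exponential [BPRF06], whose second moment is an instance of the Fock space isometry [LP11]. We also use stochastic gradients for the semi-dual problem [GCPB16], the $\dot H^1$ geometry of [JL20], the step sizes of [LSB12], and moment matching [LNS99]. Lemma 7 is a dimension-free estimate in the spirit of paracomposition [Ali86].

### 1.4. Notation

We write $\|\cdot\|$ for the $\ell^2$ norm of a vector or the Hilbert–Schmidt norm of a tensor. The operator and trace norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm tr}$. The set $\mathbb N_0^\infty$ consists of the finitely supported sequences of nonnegative integers. For such a sequence, $|s|_0$, $|s|_1$ and $|s|_\infty$ are its number of nonzero entries, its sum and its maximum.

Constants, including those in $\lesssim$ and $\asymp$, depend only on the fixed parameters of the model. They never depend on $n$ or $m$. We always take $n\ge3$ and set
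$$\omega_{n,m}=\min\{m,\sqrt{m\log n}\}.$$

## 2. Problem setting and notations

### 2.1. Random functions

Let $(u_j)_{j\ge1}$ be an orthonormal system in $L^2[0,1]$. We identify a point $x$ of the Hilbert cube $\Omega=\prod_j[0,\vartheta_j]$ with the curve $x(t)=\sum_jx_ju_j(t)$. Let $\lambda$ be the uniform probability measure on $\Omega$, and let $\|\cdot\|_2$ be the norm of $L^2(\lambda)$, also for tensor-valued functions.

**Assumption 1.** We have $B_0:=\sum_j\vartheta_j\sup_t|u_j(t)|<\infty$, and $\vartheta_j\gtrsim j^{-b}$ for some $b>1$.

### 2.2. Measurements

Let $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$ be independent. For each of these curves $x$ we observe only a *record* $(t_p,Z_p)_{p\le m}$. Given the curves, the records are independent, and the pairs within a record are i.i.d. The conditional law of $Z_p$ given $(x,t_p)$ is called the *channel*.

**Assumption 2.** Given $x$, the time $t_p$ is uniform on $[0,1]$. For a fixed $B>B_0$,
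$$\mathbb E[Z_p\mid x,t_p]=x(t_p),\qquad\mathbb E[Z_p^2\mid x,t_p]\le B^2 .$$

The source and target channels are unknown and may differ. Two examples appear in the lower bound.

- The *Gaussian channel* adds $N(0,\sigma^2)$ noise, with $0<\sigma^2\le B^2-B_0^2$.
- The *binary channel* returns $\pm B$ with probabilities $(1\pm x(t)/B)/2$.

For the class $\mathcal G$ defined below, with $Q=(T_0)_\#P$, the minimax risk is
$$\mathscr R_{n,m}=\inf_{\overline T}\ \sup_{(P,T_0)\in\mathcal G}\ \sup_{\text{channels}}\ \mathbb E\int\|\overline T(x)-T_0(x)\|^2dP(x),$$
where $\overline T$ ranges over all estimators based on the $2n$ records.

## 3. Function space for optimal transport maps and potentials

### 3.1. $\gamma$-smooth potentials

For $l\in\mathbb N_0^\infty$ define
$$\psi_l(x)=\prod_{j:\,l_j>0}\sqrt2\cos(\pi l_jx_j/\vartheta_j),\qquad\kappa_l=\|(\pi l_j/\vartheta_j)_j\| .$$
These functions form an orthonormal basis of $L^2(\lambda)$, and we write $f_l$ for the coefficients of $f$. Let $\Pi_\omega$ be the projection onto the finite-dimensional space $\mathcal E_\omega=\operatorname{span}\{\psi_l:\kappa_l\le\omega\}$.

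Suppose $f$ is smooth, depends on finitely many coordinates, and is even and $2\vartheta_j$-periodic in each $x_j$. Then Parseval's identity gives
$$\|\nabla^jf\|_2^2=\sum_l\kappa_l^{2j}f_l^2\qquad(j\ge0).\tag{3.1}$$

The dyadic scale $s(l)$ is defined by $\lfloor2^{s_j-1}\rfloor\le l_j<2^{s_j}$. Given $0<a_1\le a_2\le\cdots$, we put $a=a_1$ and consider two smoothness maps:
$$\gamma(s)=\sum_ja_js_j\quad\text{(mixed)},\qquad\gamma(s)=\max_ja_js_j\quad\text{(anisotropic)}.$$
The index $\alpha=\sup_{s\ne0}|s|_1/\gamma(s)$ equals $1/a$ in the mixed case and $\sum_j1/a_j$ in the anisotropic case.

**Assumption 3.** We have $\alpha<2$ and $a_j\gtrsim j^q$ for some $q>0$. In the anisotropic case, also $a_1<a_3$.

For $\xi=\sum_{l\ne0}\xi_l\psi_l$, set
$$w_l=2^{\gamma(s(l))},\qquad\|\xi\|_\gamma^2=\sum_{l\neq0}w_l^2\kappa_l^4\xi_l^2,\qquad T_\xi=\mathrm{Id}-\nabla\xi,\qquad H_\xi=I-\nabla^2\xi .$$
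Thus $\xi$ is the Kantorovich potential, and $\|x\|^2/2-\xi(x)$ is the Brenier potential. Fix $R>0$, $\eta\in(0,1)$ and $M>1$, and define
$$\mathcal F_\eta=\{\xi:\|\xi\|_\gamma\le R,\ H_\xi\succeq\eta I\text{ everywhere}\},$$
$$\mathcal G=\{(P,T_\xi):M^{-1}\lambda\le P\le M\lambda,\ \xi\in\mathcal F_\eta\}.$$
As the gradient of a smooth, strongly convex function, $T_\xi$ is the unique OT map from $P$ to $(T_\xi)_\#P$. Assumptions 1 and 3 are in force from now on.

**Lemma 2.** *Let $\zeta=(2-\alpha)/4$.*

*(i) For $W\ge1$, we have $\sum_{l:\,w_l\ge W}|\xi_l|\sup_x\|\nabla^2\psi_l(x)\|_{\rm tr}\lesssim W^{-\zeta}\|\xi\|_\gamma$.*

*(ii) There are constants $\beta$ and $C$ such that, for all $\xi\in\mathcal F_{\eta/2}$, we have $H_\xi\preceq\beta I$, the map $T_\xi$ is a bijection of $\Omega$, and $C^{-1}\lambda\le(T_\xi^{\pm1})_\#\lambda\le C\lambda$.*

### 3.2. The rate for complete observation

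For $\delta>0$ define
$$\Lambda_\delta=\{l\ne0:w_l\kappa_l\le1/\delta\},\qquad v(\delta)=\sum_{l\in\Lambda_\delta}\kappa_l^{-2},\qquad\rho_n=\inf\{\delta^2:v(\delta)\le n\delta^2\}.\tag{3.2}$$
The function $v$ is nonincreasing. Hence $v(\delta)\le n\delta^2$ when $\delta^2>\rho_n$, and $v(\delta)>n\delta^2$ when $\delta^2<\rho_n$. As in [PI25], let
$$\theta=\sup_{s\ne0}\frac{|s|_1-2|s|_\infty}{\gamma(s)+|s|_\infty}\in(0,\alpha],\qquad r=\frac2{2+\theta}.\tag{3.3}$$

**Lemma 3.** *(i) We have $w_l\gtrsim\kappa_l^a$. In particular, there is $C_1$ with $\kappa_l\le C_1\delta^{-1/(a+1)}$ for $l\in\Lambda_\delta$.*

*(ii) We have $\rho_n=n^{-r+o(1)}$.*

*(iii) There is $\theta_1\in(0,\theta)$ with $|\Lambda_\delta|\lesssim\delta^{-\theta_1-2/(a+1)}$ for $\delta\le1$.*

Both lemmas are proved in Appendix A.

## 4. Fundamental limits: Lower bound of minimax risk

### 4.1. Statement

**Theorem 4.** *Suppose that the measurement times are independent of the curves and that the channel is known. Assume either that the channel is binary, or that it is Gaussian and $m\ge\log n$. Then every estimator satisfies*
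$$\sup_{(P,T_0)\in\mathcal G}\mathbb E\int\|\overline T-T_0\|^2dP\gtrsim\rho_n+\omega_{n,m}^{-2(a+1)}.$$
*The term $\rho_n$ remains a lower bound when the curves are observed completely.*

### 4.2. Proof outline

We fix $Q=\lambda$, so that the source density is $\det H_\xi$. Assouad's lemma then gives the term $\rho_n$.

For the second term we let $\xi$ depend on $x_1$ alone, which makes the density $1-\xi''$ linear in $\xi$. Up to an error $n^{-2}$, the law of a record is a piecewise polynomial in $x_1$ with $O(\omega_{n,m})$ coefficients. A dimension count gives a potential of bandwidth $O(\omega_{n,m})$ whose second derivative is orthogonal to all such piecewise polynomials. The data cannot detect this potential. Appendix B has the details.

## 5. Attainability: Upper bound of minimax risk

### 5.1. Construction of the estimator

**Evaluating a function at an unobserved curve.** Write $f\in\mathcal E_\omega$ as a finite sum $f(x)=\sum_k\hat f_ke^{\mathrm i\langle k,x\rangle}$, and put $k(t)=\sum_jk_ju_j(t)$. For each record, draw an independent $N\sim\mathrm{Poisson}(m/2)$ and set
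$$\mathsf Uf=\mathbf 1\{N\le m\}\sum_k\hat f_k\prod_{p=1}^N\Big(1+\frac{2\mathrm i}mZ_p\,k(t_p)\Big).\tag{5.1}$$
This statistic is real and linear in $f$, and it does not involve the channel. We write $\mathsf U_i^X$ and $\mathsf U_i^Y$ for the operators built from the records of $X_i$ and $Y_i$.

**Sieve.** For a small constant $\varepsilon\in(0,1)$, let
$$\delta^2=\rho_n+(\varepsilon\omega_{n,m})^{-2(a+1)},\qquad\omega=C_1\delta^{-1/(a+1)}.\tag{5.2}$$
If $\delta$ exceeds a small constant $\delta_0$, we return the identity map. Otherwise, equip $\mathcal V=\operatorname{span}\{\psi_l:l\in\Lambda_\delta\}\subset\mathcal E_\omega$ with the Hilbert norm $\|\nabla f\|_2$. Let $\operatorname{Proj}$ be the metric projection onto the compact convex set $\mathcal K=\mathcal V\cap\mathcal F_{\eta/2}$.

**One pass over the records.** Start from $\xi^{(0)}=0$. For $i=1,\dots,n$, set
$$g_i=\sum_{l\in\Lambda_\delta}\kappa_l^{-2}\Big\{\mathsf U_i^Y\Pi_{A\omega}\big(\psi_l\circ T_{\xi^{(i-1)}}^{-1}\big)-\mathsf U_i^X\psi_l\Big\}\psi_l,$$
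$$\xi^{(i)}=\operatorname{Proj}\Big(\xi^{(i-1)}-\frac{2}{c_*(i+1)}\,g_i\Big).$$
The estimator is $\widehat T=T_{\xi^{(n)}}$. The constants $A,c_*,\delta_0,\varepsilon$ are fixed in Appendix C.

### 5.2. Statement

**Theorem 5.** *Under Assumptions 1–3, uniformly over $(P,T_0)\in\mathcal G$ and over the channels,*
$$\mathbb E\int\|\widehat T-T_0\|^2dP\lesssim\rho_n+\omega_{n,m}^{-2(a+1)}.$$

By convexity of the loss, averaging over the Poisson variables gives a nonrandomized estimator with the same bound.

### 5.3. Proof outline

The derivative of the semi-dual objective at $\xi$ in the direction $f$ is
$$G_\xi(f)=\int f\circ T_\xi^{-1}\,dQ-\int f\,dP.\tag{5.3}$$
It vanishes at the true potential and is strongly monotone in $\xi$. It therefore suffices to estimate $G_\xi$ with small bias and controlled variance. The first lemma shows that a record can replace its curve when the integrand is band-limited.

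**Lemma 6.** *Let the curve have law $\mu\le C\lambda$, and let Assumption 2 hold. For any $\omega>0$ and $f\in\mathcal E_\omega$,*
$$\mathbb E(\mathsf Uf)^2\le C\sum_le^{2B^2\kappa_l^2/m}f_l^2.\tag{5.4}$$
*If $\omega\le m/(5B)$, then also $|\mathbb E\,\mathsf Uf-\int f\,d\mu|\le\sqrt C\,e^{-m/25}\|f\|_2$.*

**Technical challenge.** The integrand $f\circ T_\xi^{-1}$ in (5.3) is not band-limited, and $Q$ has no smoothness to absorb its high frequencies. The direct bound on the truncation error is of order $\|\nabla f\|_2/\omega$. It leads to the rate $\omega^{-2}$ however smooth the map is. The second lemma shows that enlarging the band by a constant factor is enough, although the number of active coordinates diverges.

**Lemma 7.** *For every $K>0$ there are constants $A\ge1$, $C$ and $\omega_0$ such that, for all $\omega\ge\omega_0$, $\xi\in\mathcal F_{\eta/2}\cap\mathcal E_\omega$ and $f\in\mathcal E_\omega$,*
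$$\|(I-\Pi_{A\omega})(f\circ T_\xi^{-1})\|_2\le C\omega^{-K}\|f\|_2 .$$

### 5.4. Discussion on the rate of the minimax risk

Theorems 4 and 5 combine as follows.

**Corollary 8.** *Under Assumptions 1–3, for all $n\ge3$ and $m\ge1$,*
$$\mathscr R_{n,m}\asymp\rho_n+\big(m\min\{m,\log n\}\big)^{-(a+1)}.$$
*The same rate holds for the known binary channel, and for the known Gaussian channel when $m\ge\log n$.*

A complete curve can be measured arbitrarily often, so $\rho_n$ is indeed the rate for complete observation. Discrete observation matches it if and only if $m\gtrsim m_n^*$.

For example, in the mixed case $\theta=\sup_{j\ge3}(j-2)/(1+a_1+\dots+a_j)$ by [PI25]. If $a_j=j$, then $r=32/35$ and $m_n^*=n^{16/35+o(1)}$.

The corollary also shows how to spend a total budget of $L=nm$ measurements per population. The best risk is $L^{-r(a+1)/(r+a+1)+o(1)}$, and $m\asymp L^{r/(r+a+1)}$ attains this exponent.

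## 6. Functional data on a common grid

Now let every curve be measured at the times $t_p=(p-\frac12)/m$. We use the cosine basis, given by $u_1=1$ and $u_j(t)=\sqrt2\cos(\pi(j-1)t)$ for $j\ge2$.

**Theorem 9.** *Suppose that Assumption 3 holds, that $\vartheta_j\asymp j^{-b}$ with $b>1$, and that the channel is Gaussian with known variance. For $m\ge\log n$, the minimax risk over $\mathcal G$ on the common grid satisfies*
$$\mathscr R^{\rm grid}_{n,m}\asymp\rho_n+(m\log n)^{-(a+1)}+m^{-2b}.$$

The last term comes from aliasing. On the grid, the basis function $u_{2m+1}$ is a multiple of $u_1$. Dependence between the two corresponding coordinates under $P$ can exactly imitate a smooth change of the map of size $\vartheta_{2m+1}$. The proof is in Appendix D.

## 7. A bounded number of exact measurements

For fixed $m$, the risk in Corollary 8 does not tend to zero. The next result shows that this failure persists without any noise.

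**Proposition 10.** *For the cosine basis and every $m$, there are two pairs in $\mathcal G$ with different maps and the same target, under which $(X(t_1),\dots,X(t_m))$ has the same law for every choice of $t_1,\dots,t_m$.*

Hence no estimator is consistent over $\mathcal G$ with a bounded number of measurements per curve, in contrast to estimation of the mean or the covariance. The proof is in Appendix E.

## 8. Conclusion

We have determined, up to constants, how the risk of estimating a $\gamma$-smooth OT map depends on the number of curves and on the number of measurements per curve. The results require two-sided bounds on the source density. The estimator uses the parameters of the class, and we make no claim about its computational cost. For known Gaussian noise and random times with $m<\log n$, the upper bound holds, but we have not proved that it is sharp.

## Appendix A. Proofs for Section 3

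We first show that
$$\sum_{s\in\mathbb N_0^\infty}2^{-\epsilon\gamma(s)}<\infty\qquad\text{for every }\epsilon>0.\tag{A.1}$$
In the mixed case the sum is $\prod_j(1-2^{-\epsilon a_j})^{-1}$, which is finite because $a_j\gtrsim j^q$. In the anisotropic case, $\#\{s:\gamma(s)\le t\}\le\prod_j(1+t/a_j)$. This is $e^{o(t)}$ by dominated convergence, since $\sum_j1/a_j<\infty$.

We also note that exactly $2^{|s|_1-|s|_0}$ indices $l$ have scale $s$.

**Proof of Lemma 2.** (i) The function $\psi_l$ is $2^{-|l|_0/2}$ times a sum of $2^{|l|_0}$ exponentials $e^{\mathrm i\langle k,x\rangle}$ with $\|k\|=\kappa_l$. Hence $\|\nabla^2\psi_l\|_{\rm tr}\le2^{|l|_0/2}\kappa_l^2$. By Cauchy–Schwarz, the sum in (i) is at most
$$\|\xi\|_\gamma\Big(\sum_{s:\,2^{\gamma(s)}\ge W}2^{|s|_1-2\gamma(s)}\Big)^{1/2}\le\|\xi\|_\gamma W^{-\zeta}\Big(\sum_s2^{-2\zeta\gamma(s)}\Big)^{1/2}.$$
Here we used $|s|_1-2\gamma(s)\le-4\zeta\gamma(s)$. Now apply (A.1).

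(ii) By (i) with $W=1$, the function $\xi$ is $C^2$ on $\ell^2$ and $\|\nabla^2\xi\|_{\rm tr}\lesssim1$. So $T_\xi$ is Lipschitz and strongly monotone, and hence a bijection of $\ell^2$. Its $j$th component is strictly increasing in $x_j$ and equals $x_j$ when $x_j\in\{0,\vartheta_j\}$. Therefore $T_\xi(x)\in\Omega$ if and only if $x\in\Omega$.

Suppose $\xi$ is a finite sum with $\|\xi\|_\gamma\le R$ and $H_\xi\succeq(\eta/4)I$. Then $|\log\det H_\xi|\le(4/\eta)\|\nabla^2\xi\|_{\rm tr}\lesssim1$, and a change of variables gives $C^{-1}\lambda\le(T_\xi)_\#\lambda\le C\lambda$.

For general $\xi\in\mathcal F_{\eta/2}$, the partial sums eventually satisfy these conditions, and their gradients converge uniformly. The two inequalities pass to the weak limit. Applying $(T_\xi^{-1})_\#$ to them gives the claim for the inverse. ∎

**Proof of Lemma 3.** (i) If $s_j\ge1$, then
$$l_j^2\le4^{s_j}=4^{a_js_j/a}\,4^{-(a_j/a-1)s_j}\le w_l^{2/a}\,4^{1-a_j/a}.$$
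So $\kappa_l^2\le\pi^2w_l^{2/a}\sum_j4^{1-a_j/a}\vartheta_j^{-2}$. The series converges by Assumptions 1 and 3.

(ii) We have $\kappa_l\gtrsim2^{|s|_\infty}$ for $l\neq0$. So every scale occurring in $\Lambda_\delta$ satisfies $2^{\gamma(s)+|s|_\infty}\lesssim1/\delta$. By (A.1) there are at most $\delta^{-o(1)}$ such scales as $\delta\to0$. Each contributes at most $C2^{|s|_1-2|s|_\infty}\lesssim\delta^{-\theta}$ to $v(\delta)$.

Conversely, fix $s\ne0$. On the scale $js$ we have $w_l=2^{j\gamma(s)}$ and $\kappa_l\asymp_s2^{j|s|_\infty}$. Take the largest integer $j$ for which this whole scale lies in $\Lambda_\delta$. Then $v(\delta)\gtrsim_s\delta^{-\theta(s)}$ for small $\delta$, where $\theta(s)$ is the ratio in (3.3). Hence $v(\delta)=\delta^{-\theta+o(1)}$, which gives (ii).

(iii) We first check that
$$\frac{\alpha a-2}{a+1}<\theta.\tag{A.2}$$
In the mixed case the left side is negative. In the anisotropic case put $S=\sum_{j\ge3}1/a_j$, so that $\alpha a-2\le aS$. Taking $s_j=\lfloor t/\max\{a_j,a_3\}\rfloor$ and letting $t\to\infty$ gives $\theta\ge Sa_3/(a_3+1)>Sa/(a+1)$.

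For $s\ne0$ let $y=|s|_\infty/(\gamma(s)+|s|_\infty)$, which lies in $[0,1/(a+1)]$. Then
$$\frac{|s|_1}{\gamma(s)+|s|_\infty}\le\min\{\theta+2y,\ \alpha(1-y)\}.$$
The right side is continuous in $y$. It is below $\theta+2/(a+1)$ on the whole interval, by (A.2) at the right endpoint. Its maximum $\theta_0$ is therefore less than $\theta+2/(a+1)$. The count in (ii) gives $|\Lambda_\delta|\le\delta^{-\theta_0-o(1)}$, which proves (iii). ∎

## Appendix B. Proof of the lower bound (Theorem 4)

By Lemma 2(i) there is $R_0\in(0,R]$ with the following property. If $\xi$ depends on finitely many coordinates and $\|\xi\|_\gamma\le R_0$, then
$$\|\nabla^2\xi\|_{\rm tr}\le1-\eta,\qquad p_\xi:=\det H_\xi\in[M^{-1},M].$$
In that case $(p_\xi\lambda,T_\xi)\in\mathcal G$, and its target is $\lambda$ by a change of variables. The target records thus have the same law under all the hypotheses below. Since $P\ge\lambda/M$, it suffices to bound the $L^2(\lambda)$ loss from below.

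**Step 1: the term $\rho_n$.** Records can be simulated from the curves, so we may assume that the curves are observed. Take $\delta^2=\rho_n/2$, so that $v(\delta)>n\delta^2$. For $\tau\in\{\pm1\}^{\Lambda_\delta}$ and a small constant $c_1\le R_0^2$, define
$$\xi_\tau=\sum_{l\in\Lambda_\delta}\tau_l\epsilon_l\psi_l,\qquad\epsilon_l^2=\frac{c_1\delta^2}{v(\delta)\kappa_l^4}.$$
Since $w_l^2\le\delta^{-2}\kappa_l^{-2}$ on $\Lambda_\delta$, we have $\|\xi_\tau\|_\gamma^2\le c_1$.

On the ball $\|\xi\|_\gamma\le R_0$, the derivative of $p_\xi$ in the direction $\psi_l$ is
$$-p_\xi\big\{\Delta\psi_l+\operatorname{tr}\big((H_\xi^{-1}-I)\nabla^2\psi_l\big)\big\}.$$
We have $\|H_\xi^{-1}-I\|\le1/\eta$ and $\|\Delta\psi_l\|_2=\|\nabla^2\psi_l\|_2=\kappa_l^2$. So this derivative has $L^2(\lambda)$ norm $O(\kappa_l^2)$.

If $\tau$ and $\tau'$ differ only at $l$, the Kullback–Leibler divergence between the two samples is therefore at most
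$$nM\|p_{\xi_\tau}-p_{\xi_{\tau'}}\|_2^2\lesssim n\epsilon_l^2\kappa_l^4\le c_1 .$$
Choose $c_1$ so that this divergence is at most $1$. The fields $\nabla\psi_l/\kappa_l$ are orthonormal. Bessel's inequality and Assouad's lemma [Tsy09] then give a risk of at least
$$c\sum_{l\in\Lambda_\delta}\kappa_l^2\epsilon_l^2=c\,c_1\delta^2\asymp\rho_n .$$

**Step 2: a potential with vanishing local moments.** Let $J,K\ge1$ be integers and put $D=J(K+1)$. Split $[0,\vartheta_1]$ into $J$ equal intervals. By counting dimensions, the span of $\cos(\pi lx_1/\vartheta_1)$ for $1\le l\le D+1$ contains a nonzero $g$ such that, on each interval, $g''$ is orthogonal to all polynomials of degree at most $K$.

For these frequencies $w_l\le(2l)^a$, so $\|g\|_\gamma\lesssim D^{a+1}\|g'\|_2$. Normalize $g$ by $\|g\|_\gamma=R_0$. Then
$$p_g=1-g'',\qquad|g''|\le1,\qquad\|T_g-\mathrm{Id}\|_2^2\gtrsim D^{-2(a+1)}.\tag{B.1}$$

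**Step 3: the law of one record.** Condition on the times and on $(x_j)_{j\ge2}$. These have the same law under $\lambda$ and under $p_g\lambda$, and they are independent of $x_1$. Let $\mathsf L_y$ be the law of $(Z_1,\dots,Z_m)$ when $x_1=y$. We claim that, for $y,y_0\in[0,\vartheta_1]$,
$$\frac{d\mathsf L_y}{d\mathsf L_{y_0}}=\sum_{j\ge0}(y-y_0)^je_j,\qquad\int e_j^2\,d\mathsf L_{y_0}\le\frac{(C_2m)^j}{j!},\tag{B.2}$$
where $e_j$ does not depend on $y$.

For the binary channel the ratio is $\prod_p(1+(y-y_0)S_p)$. Under $\mathsf L_{y_0}$, the $S_p$ are independent, centered and bounded by $\sup|u_1|/(B-B_0)$. So $e_j$ is their $j$th elementary symmetric polynomial. It satisfies (B.2) and vanishes for $j>m$.

For the Gaussian channel the ratio is $\exp\{(y-y_0)S-(y-y_0)^2V/2\}$, where $S\sim N(0,V)$ and $V=\sigma^{-2}\sum_pu_1(t_p)^2\lesssim m$. The Hermite expansion gives $\int e_j^2\,d\mathsf L_{y_0}=V^j/j!$, which proves (B.2).

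The two conditional laws of the record differ by $-\vartheta_1^{-1}\int g''(y)\mathsf L_y\,dy$. Apply (B.2) on each interval, with $y_0$ its left endpoint. The terms with $j\le K$ vanish. Since $j!\ge(j/e)^j$, the total variation distance is at most
$$\sum_{j>K}\Big(\frac{eC_2\vartheta_1^2\,m}{J^2j}\Big)^{j/2}.\tag{B.3}$$

**Step 4: choice of $J$ and $K$.** If $m\ge\log n$, take $K=\lceil\log n\rceil$ and $J=\lceil(e^5C_2\vartheta_1^2m/K)^{1/2}\rceil$. Then $D\lesssim\sqrt{m\log n}$, and (B.3) is at most $\sum_{j>K}e^{-2j}\le n^{-2}$. The laws of the full data are thus within $1/n$ in total variation.

If $m<\log n$ and the channel is binary, take $J=1$ and $K=m$. Then $D=m+1$, and the two laws coincide.

In both cases $D\lesssim\omega_{n,m}$. Le Cam's two-point bound [Tsy09], applied to $(\lambda,\mathrm{Id})$ and $(p_g\lambda,T_g)$, and (B.1) finish the proof. ∎

## Appendix C. Proof of the upper bound (Theorem 5)

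### C.1. Proof of Lemma 6

Extend the record to an infinite conditionally i.i.d. sequence, and let $\mathsf U^*f$ be (5.1) without the indicator. Put $\nu=m/2$. On the finitely many coordinates involved, define $\Sigma_x$ by
$$\langle k,\Sigma_xk'\rangle=\mathbb E[Z^2k(t)k'(t)\mid x].$$
Assumption 2 gives $0\preceq\Sigma_x\preceq B^2I$ and $\mathbb E[Zk(t)\mid x]=\langle k,x\rangle$. Since $\mathbb Ez^N=e^{\nu(z-1)}$, we obtain $\mathbb E[\mathsf U^*f\mid x]=f(x)$.

For the second moment, note that
$$\mathbb E\Big[\Big(1+\frac{\mathrm iZk(t)}\nu\Big)\Big(1-\frac{\mathrm iZk'(t)}\nu\Big)\Bigm|x\Big]=1+\frac{\mathrm i\langle k-k',x\rangle}\nu+\frac{\langle k,\Sigma_xk'\rangle}{\nu^2}.$$
With $c_k=\hat f_ke^{\mathrm i\langle k,x\rangle}$, it follows that
$$\begin{aligned}\mathbb E[(\mathsf U^*f)^2\mid x]&=\sum_{k,k'}c_k\overline{c_{k'}}\,e^{\langle k,\Sigma_xk'\rangle/\nu}\\&=\sum_{j\ge0}\frac1{j!\,\nu^j}\Big\|(\Sigma_x^{1/2})^{\otimes j}\sum_kc_kk^{\otimes j}\Big\|^2\le\sum_{j\ge0}\frac{B^{2j}}{j!\,\nu^j}\|\nabla^jf(x)\|^2 .\end{aligned}$$
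Integrating against $\mu\le C\lambda$ and using (3.1) proves (5.4) for $\mathsf U^*f$, and hence for $\mathsf Uf$.

The Chernoff bound gives $\Pr(N>m)\le e^{-m/6}$. By Cauchy–Schwarz, the bias of $\mathsf Uf$ is at most $\sqrt C\,e^{-m/12+B^2\omega^2/m}\|f\|_2$. If $\omega\le m/(5B)$, the exponent is at most $-m/25$. ∎

### C.2. Proof of Lemma 7

All the functions involved depend on finitely many coordinates. We work on the corresponding torus $\prod_j\mathbb R/2\vartheta_j\mathbb Z$ with its uniform probability measure. The map $T_\xi$ commutes with the reflections and the period shifts, so $F=f\circ T_\xi^{-1}$ is smooth, even and periodic.

Say that a tensor field has *bandwidth* $\ell$ if all its frequencies have norm at most $\ell$. Bandwidths add under products. By Parseval's identity, a field $\Phi$ of bandwidth $\ell$ satisfies $\|\nabla\Phi\|_2\le\ell\|\Phi\|_2$. For a matrix field $E$, write $|E|=\sup_x\|E(x)\|_{\rm op}$.

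**Step 1: expansion of the inverse Hessian.** Write $I-H_\xi/\beta=E_0+E_1$, where
$$E_1=\beta^{-1}\nabla^2(I-\Pi_{\sqrt\omega})\xi .$$
The fields $E_0$ and $E_1$ have bandwidths $\sqrt\omega$ and $\omega$. Put $\chi=a\zeta/4$. Lemmas 2 and 3(i) give
$$|E_1|\le C\omega^{-2\chi},\qquad|E_0|\le1-\frac{\eta}{2\beta}+C\omega^{-2\chi}.$$
Let $\tau=\chi\log\omega/\omega$. Then $e^{\tau\omega}=\omega^\chi$, and $e^{\tau\sqrt\omega}\to1$ as $\omega\to\infty$. So for $\omega\ge\omega_0$,
$$|E_0|e^{\tau\sqrt\omega}+|E_1|e^{\tau\omega}\le1-\frac\eta{4\beta}.$$
Expand $H_\xi^{-1}=\beta^{-1}\sum_{p\ge0}(E_0+E_1)^p$ into words in $E_0$ and $E_1$. This writes $H_\xi^{-1}=\sum_\sigma W_\sigma$, where $W_\sigma$ has bandwidth $\ell_\sigma$ and
$$\sum_\sigma|W_\sigma|e^{\tau\ell_\sigma}\le4/\eta.\tag{C.1}$$
By (C.1) and Bernstein's inequality, the series converges together with all its derivatives.

**Step 2: derivatives of $F$.** The chain rule gives
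$$\nabla^jF=\big((H_\xi^{-1}\nabla)^jf\big)\circ T_\xi^{-1},$$
where each matrix acts on the newly created index. Expand the right side into the terms $W_{\sigma_j}\nabla\cdots W_{\sigma_1}\nabla f$.

Within one term, every intermediate field has bandwidth $\ell=\omega+\ell_{\sigma_1}+\dots+\ell_{\sigma_j}$. The $L^2$ norm of the term is therefore at most $\ell^j\,|W_{\sigma_1}|\cdots|W_{\sigma_j}|\,\|f\|_2$. We use $\ell^j\le j!\,\tau^{-j}e^{\tau\ell}$, sum with (C.1), and change variables once by Lemma 2(ii). This yields
$$\|\nabla^jF\|_2\le C\,\omega^\chi\,j!\,\Big(\frac4{\eta\tau}\Big)^j\|f\|_2,$$
with $C$ independent of $j$.

**Step 3: the high frequencies.** By (3.1),
$$\|(I-\Pi_{A\omega})F\|_2\le(A\omega)^{-j}\|\nabla^jF\|_2\le C\omega^\chi\Big(\frac{4j}{\eta A\chi\log\omega}\Big)^j\|f\|_2 .$$
Take $j=\lceil(K+\chi)\log\omega\rceil$ and $A=8e(K+\chi)/(\eta\chi)$. After enlarging $\omega_0$, the fraction in parentheses is at most $1/e$. The right side is then at most $C\omega^{-K}\|f\|_2$. ∎

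### C.3. Proof of Theorem 5

Let $\xi^*$ be the true potential. By Lemma 2(ii), both $P$ and $Q$ lie between constant multiples of $\lambda$.

**Step 1: the population gradient.** Let $\xi$ and $\xi+g$ belong to the convex set $\mathcal F_{\eta/2}$, and put $\xi_t=\xi+tg$. The point $x_t=T_{\xi_t}^{-1}(y)$ satisfies $\dot x_t=H_{\xi_t}^{-1}\nabla g(x_t)$. Hence
$$G_{\xi+g}(f)-G_\xi(f)=\int_0^1\!\!\int\langle\nabla f,H_{\xi_t}^{-1}\nabla g\rangle\ d\big((T_{\xi_t}^{-1})_\#Q\big)\,dt .$$
Lemma 2(ii) then gives a constant $c_*>0$ such that
$$G_{\xi+g}(g)-G_\xi(g)\ge c_*\|\nabla g\|_2^2,\qquad|G_{\xi+g}(f)-G_\xi(f)|\lesssim\|\nabla f\|_2\|\nabla g\|_2.\tag{C.2}$$

**Step 2: constants and approximation.** Take $A$ and $\omega_0$ from Lemma 7 with $K=a+1$. Let $\xi^\circ$ be the truncation of $\xi^*$ to $\Lambda_\delta$. Then
$$\|\nabla(\xi^*-\xi^\circ)\|_2\le R\delta .$$
For nonzero $l\notin\Lambda_\delta$, Lemma 3(i) gives $w_l\gtrsim\delta^{-a/(a+1)}$. By Lemma 2(i) we can therefore fix $\delta_0\le1$ such that $\delta\le\delta_0$ implies $\xi^\circ\in\mathcal K$ and $\omega\ge\omega_0$.

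If $\delta>\delta_0$, the identity map has risk $O(1)=O(\delta^2)$. So assume $\delta\le\delta_0$. Since $G_{\xi^*}=0$, (C.2) gives
$$|G_{\xi^\circ}(f)|\lesssim\delta\|\nabla f\|_2.\tag{C.3}$$

Put $\epsilon_1=(\theta-\theta_1)/(2(2+\theta))$. By (5.2) we have $\omega\le C_1\varepsilon\,\omega_{n,m}$. We fix $\varepsilon$ so small that
$$A\omega\le m/(5B),\qquad e^{2B^2(A\omega)^2/m}\le n^{\epsilon_1}.\tag{C.4}$$

**Step 3: bias.** Condition on the first $i-1$ steps and write $\xi=\xi^{(i-1)}$. For $f\in\mathcal V$ put $F=f\circ T_\xi^{-1}$. By linearity,
$$\int\langle\nabla g_i,\nabla f\rangle\,d\lambda=\mathsf U_i^Y\Pi_{A\omega}F-\mathsf U_i^Xf .$$
Lemma 2(ii) and the bound $\inf_{l\ne0}\kappa_l>0$ give
$$\|F\|_2\lesssim\|f\|_2\lesssim\|\nabla f\|_2,\qquad\|\nabla F\|_2\lesssim\|\nabla f\|_2.\tag{C.5}$$
Lemmas 6 and 7 now show that
$$\Big|\mathbb E\int\langle\nabla g_i,\nabla f\rangle\,d\lambda-G_\xi(f)\Big|\lesssim\big(e^{-m/25}+\omega^{-(a+1)}\big)\|f\|_2\lesssim\delta\|\nabla f\|_2.\tag{C.6}$$
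The last step uses $\delta\ge m^{-(a+1)}$.

**Step 4: variance.** For $\kappa_l\le A\omega$, we distinguish the cases $\kappa_l^2\le m$ and $\kappa_l^2>m$. By (C.4),
$$e^{2B^2\kappa_l^2/m}\le e^{2B^2}+n^{\epsilon_1}\kappa_l^2/m .$$
So (5.4) gives $\mathbb E(\mathsf U_i^Y\Pi_{A\omega}F)^2\lesssim\|F\|_2^2+n^{\epsilon_1}\|\nabla F\|_2^2/m$, and likewise for $\mathsf U_i^Xf$. Taking $f=\psi_l$, using (C.5) and summing, we obtain
$$\mathbb E\|\nabla g_i\|_2^2\lesssim v(\delta)+n^{\epsilon_1}|\Lambda_\delta|/m .$$

The first term is at most $n\delta^2$, because $\delta^2>\rho_n$. For the second, (5.2) gives $1/m\le\delta^{2/(a+1)}\log n$. Lemma 3(iii) therefore bounds it by $Cn^{\epsilon_1}\delta^{-\theta_1}\log n$. This is also $O(n\delta^2)$, since Lemma 3(ii) gives
$$\delta^{2+\theta_1}\ge\rho_n^{(2+\theta_1)/2}=n^{-1+2\epsilon_1+o(1)}.$$
Thus
$$\mathbb E\|\nabla g_i\|_2^2\lesssim n\delta^2.\tag{C.7}$$

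**Step 5: recursion.** Apply (C.2), (C.3) and (C.6) with $f=\xi-\xi^\circ$. Conditionally on the past,
$$\mathbb E\int\langle\nabla g_i,\nabla f\rangle\,d\lambda\ge c_*\|\nabla f\|_2^2-C\delta\|\nabla f\|_2\ge\frac{c_*}2\|\nabla f\|_2^2-C'\delta^2 .$$
Let $d_i=\mathbb E\|\nabla(\xi^{(i)}-\xi^\circ)\|_2^2$. The projection is nonexpansive and fixes $\xi^\circ$. Expanding the square and using (C.7) gives
$$d_i\le\frac{i-1}{i+1}\,d_{i-1}+\frac{C\delta^2}{i+1}+\frac{Cn\delta^2}{(i+1)^2}.$$
Multiply by $i(i+1)$ and sum over $i\le n$. The sum telescopes to $n(n+1)d_n\lesssim n^2\delta^2$. Therefore
$$\mathbb E\int\|\widehat T-T_0\|^2dP\le2M(d_n+R^2\delta^2)\lesssim\delta^2\lesssim\rho_n+\omega_{n,m}^{-2(a+1)}.\qquad∎$$

## Appendix D. Proof of Theorem 9

**Upper bound.** The functions $u_1,\dots,u_m$ are orthonormal for the uniform measure on the grid. For integers $h$ and $j$,
$$\cos(\pi(2hm\pm j)t_p)=(-1)^h\cos(\pi jt_p),\qquad\cos(\pi mt_p)=0 .$$
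So on the grid, each $u_j$ with $j>m$ equals $\sum_{i\le m}c_{ij}u_i$ with at most one nonzero coefficient, and $|c_{ij}|\le\sqrt2$. For $i\le m$ define
$$\hat x_i=\frac1m\sum_pZ_pu_i(t_p)-\frac12\sum_{j>m}c_{ij}\vartheta_j=x_i+V_i+\frac{\sigma}{\sqrt m}N_i .$$
Here $V_i=\sum_{j>m}c_{ij}(x_j-\vartheta_j/2)$, and the $N_i$ are independent standard Gaussian variables.

Under $\lambda$, the $V_i$ are independent and symmetric, and they are independent of $(x_1,\dots,x_m)$. They also satisfy $\mathbb EV_i^2\lesssim\sum_{h\ge1}(hm)^{-2b}\lesssim m^{-2b}$.

For a finite cosine sum $f$ in the first $m$ coordinates, replace (5.1) by
$$\mathsf Uf=\sum_le^{\sigma^2\kappa_l^2/(2m)}f_l\,\psi_l(\hat x).$$
Then $\mathbb E[\mathsf Uf\mid x]=f(x+V)$. By the symmetry of the shifts, second moments under $\lambda$ can be computed on the torus, where the uniform measure is translation invariant. This gives
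$$\mathbb E_\lambda(\mathsf Uf)^2=\sum_le^{\sigma^2\kappa_l^2/m}f_l^2,$$
$$\mathbb E_\lambda|f(x+V)-f(x)|^2\le\sum_k|\hat f_k|^2\,\mathbb E\langle k,V\rangle^2\lesssim m^{-2b}\|\nabla f\|_2^2 .$$
For $\mu\le C\lambda$, the bound (5.4) therefore holds, and the bias is $O(m^{-b}\|\nabla f\|_2)$.

Add $m^{-2b}$ to $\delta^2$ in (5.2). Since $\vartheta_j\lesssim1/m$ for $j>m$, we can decrease $\varepsilon$ so that $\mathcal E_{A\omega}$ involves only the first $m$ coordinates. By (C.5), the left side of (C.6) is still $O(\delta\|\nabla f\|_2)$. The rest of Section C.3 is unchanged and gives a risk of $O(\delta^2)$.

**Lower bound.** Theorem 4 gives the first two terms. If $m$ is bounded, then so is $n$, and $\rho_n\gtrsim1$. It remains to prove the term $m^{-2b}$ for large $m$.

Put $y=x_1$, $z=x_{2m+1}/\vartheta_{2m+1}$ and $\epsilon=\sqrt2\,\vartheta_{2m+1}$. Since $u_{2m+1}=-\sqrt2$ on the grid, a record depends on $(y,z)$ only through $y-\epsilon z$. Under both hypotheses below, all other coordinates are independent and uniform, and the maps act only on $y$.

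Fix $g_0\in C_c^\infty(0,\vartheta_1)$ with $\|g_0\|_\gamma\le R_0/2$, such that $g_0''$ equals a constant $\varkappa\ne0$ on an open interval $I$. Additive constants in potentials are ignored. Fix also a nonzero $g_1\in C_c^\infty(I)$. For a small constant $c>0$, define increasing bijections of $\mathbb R$ by
$$\tau_0=\mathrm{id}-g_0',\qquad\tau_1=\tau_0-c\epsilon g_1'.$$
Both potentials lie in $\mathcal F_\eta$. Let
$$D(v)=\int_0^1(\tau_1^{-1}-\tau_0^{-1})(v+\epsilon z)\,dz,$$
so that $|D|+|D'|\lesssim c\epsilon$. Under Lebesgue measure on $[0,\vartheta_1]\times[0,1]$, the density of $\tau_1(y)-\epsilon z$ minus that of $\tau_0(y)-\epsilon z$ equals $D'$.

Take $\phi\in C_c^\infty(0,1)$ with integral one. With $\partial=\partial_z+\epsilon\partial_y$, set
$$\Psi(y,z)=\phi(z)\,D(\tau_0(y)-\epsilon z),\qquad h=-\frac{1-\varkappa}{\epsilon\varkappa}\,\partial\Psi .$$
For large $m$, the function $\Psi$ is compactly supported in $I\times(0,1)$. On that set,
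$$\partial(y-\epsilon z)=0,\qquad\partial(\tau_0(y)-\epsilon z)=-\epsilon\varkappa,\qquad\tau_0'=1-\varkappa .$$
Hence $|h|\lesssim c$. Integration by parts shows that, for every smooth $f$,
$$\iint f(y-\epsilon z)\,h\,dy\,dz=0,\qquad\iint f(\tau_0(y)-\epsilon z)\,h\,dy\,dz=-\int f'D=\int fD'.$$

For small $c$, the pairs $((1+h)\lambda,\tau_0)$ and $(\lambda,\tau_1)$ thus belong to $\mathcal G$. By the first identity their source records have the same law, and by the second so do their target records. The squared distance between the two maps is $c^2\epsilon^2\|g_1'\|_2^2\asymp m^{-2b}$. ∎

## Appendix E. Proof of Proposition 10

Let $d=2m+1$. Each $u_j(t)$ is a polynomial in $\cos\pi t$. So the cone
$$\mathcal C=\Big\{\Big(\sum_{p\le m}c_pu_j(t_p)\Big)_{j\le d}:c\in\mathbb R^m,\ t\in[0,1]^m\Big\}$$
lies in the image of a polynomial map from $\mathbb R^{2m}$ to $\mathbb R^d$. Some nonzero polynomial $\mathsf p$ therefore vanishes on $\mathcal C$. Since $\mathcal C$ is a cone, we may take $\mathsf p$ homogeneous.

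Let $\phi\ne0$ be smooth and compactly supported in $\prod_{j\le d}(0,\vartheta_j)$, and put $h=\mathsf p(\partial_1,\dots,\partial_d)\phi$. The Fourier transform of $h$ is a nonzero multiple of $\mathsf p\hat\phi$. It vanishes on $\mathcal C$, including at the origin, but it does not vanish identically. For small $\epsilon$, the measure $(1+\epsilon h)\lambda$ is therefore a probability measure. Under it, every vector $(X(t_p))_{p\le m}$ has the same characteristic function as under $\lambda$.

Fix an integer $K>\max\{d/2,\ a_1+\dots+a_d\}$. Consider the even, mean-zero functions on the $d$-dimensional torus. On these, the map $\xi\mapsto\det H_\xi-1$ is smooth from the Sobolev space $H^{K+2}$ to $H^K$, because $\det H_\xi$ always has mean one. Its derivative at $0$ is the isomorphism $-\Delta$.

By the inverse function theorem, for small $\epsilon\ne0$ there is $\xi\ne0$ with $\det H_\xi=1+\epsilon h$ and $\|\xi\|_{H^{K+2}}=O(\epsilon)$. On these coordinates $w_l\le C_d\kappa_l^K$, so $\|\xi\|_\gamma\le R_0$ for small $\epsilon$. By the first paragraph of Appendix B, the pairs $(\lambda,\mathrm{Id})$ and $((1+\epsilon h)\lambda,T_\xi)$ belong to $\mathcal G$, and both have target $\lambda$. ∎
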